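\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{fullpage,parskip}
\usepackage[colorlinks=true]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{fact}{Fact}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\cyc}{\operatorname{cyc}}

\title{How Often is the Core of a Matching Game Non-Empty?\\
Uniform Random Weights at Every Edge Density}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A matching game on a general graph has a non-empty core exactly when it is \emph{concurrent}, i.e., when fractional matchings are worth no more than integral ones. We give one asymptotic formula, valid for all $p$, for the probability of this event on the random graph $G(n,p)$ with independent uniform weights. In particular:
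\begin{enumerate}
\item On the complete graph with $n$ even, the probability is asymptotic to $\frac{4\Gamma(3/4)}{\sqrt\pi}(3n)^{-1/4}$.
\item For constant average degree $np$ it has an elementary limit. As $np$ grows it decays like $2\sqrt2\,e^{-np/4}$, and at $np=\ln n$ it levels off at order $n^{-1/4}$. As $np$ passes $2\ln n$, it \emph{doubles} if $n$ is even and becomes $o(n^{-1/4})$ if $n$ is odd.
\end{enumerate}
These results come from an exact formula, for every $n$, in a companion model with exponentially distributed edge costs. We obtain it by applying complementarity to the range of profits that a player can receive in the core.
\end{abstract}

\section{Introduction}

The core of the assignment game is never empty \cite{SS71}. Vazirani \cite{Vaz23} traces this to total unimodularity, and also studies the matching game on a general graph, where total unimodularity fails. There the core is non-empty if and only if the matching LP happens to have an integral optimal solution \cite{DIN99}. He calls such games \emph{concurrent}, and extends to them part of his theory of complementarity, as well as his algorithms for fair core imputations.

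Concurrency depends on the weights and not only on the graph. The reach of this theory therefore depends on the following question:
\begin{quote}
\emph{When nothing in the graph forces integrality, how likely is a matching game to be concurrent?}
\end{quote}

\subsection{Our Results}

Let $P_{n,p}$ be the probability that the core is non-empty when the graph is $G(n,p)$ and the edge weights are independent and uniform on $[0,1]$. Define $q\in(0,1)$ and $I>0$ by
\begin{equation}\label{eq.qI}
\frac{\ln(1/q)}{1+q}=\frac{np}{2},\qquad\quad
I=\sqrt{\frac2\pi}\int_0^\infty\Bigl(1-e^{-qs-s^2/(12n)}\Bigr)\frac{ds}{s^{3/2}} .
\end{equation}
The quantity $I$ is of order $\sqrt q+n^{-1/4}$.

\begin{theorem}\label{thm.main}
As $n\to\infty$, uniformly in $p\in(0,1]$,
\begin{equation}\label{eq.main}
P_{n,p}=\Bigl(1+(-1)^ne^{-2nq}+o(1)\Bigr)\,\frac{I}{(1+q)\sqrt{1+q-q\ln q}} .
\end{equation}
\end{theorem}

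\begin{corollary}\label{cor.regimes}
The following hold as $n\to\infty$.
\begin{enumerate}
\item If $np$ is a positive constant, then $\displaystyle P_{n,p}\to\frac{2}{1+q}\sqrt{\frac{2q}{1+q-q\ln q}}$.
\item If $np\to\infty$ and $\ln n-np\to\infty$, then $P_{n,p}\sim2\sqrt2\,e^{-np/4}$.
\item If $np-\ln n\to\infty$, then
\[
P_{n,p}=\Bigl(1+(-1)^n\exp\bigl(-2ne^{-np/2}\bigr)+o(1)\Bigr)\frac{2\,\Gamma(3/4)}{\sqrt\pi}\,(3n)^{-1/4}.
\]
\end{enumerate}
\end{corollary}

Thus, for large even $n$, the probability is not monotone in $p$. On the complete graph, only the top of the weight distribution matters.

\begin{theorem}\label{thm.complete}
Let the weights of $K_n$ be drawn independently from a fixed distribution on $[0,1]$ which, near $1$, has a density of the form $f_0+O(1-w)$ with $f_0>0$. As $n\to\infty$ through even values, the probability that the core is non-empty is asymptotic to
\[
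\frac{4\,\Gamma(3/4)}{\sqrt\pi}\,(3n)^{-1/4}\;=\;(2.101\ldots)\,n^{-1/4}.
\]
\end{theorem}

Both theorems follow from an exact formula, Theorem~\ref{thm.exact}, for weights that equal a constant minus an exponential random variable.

\subsection{The Role of Highest and Lowest Profits}

By complementary slackness, a matching is optimal for the LP if and only if some dual solution certifies it. It is tempting to integrate over dual solutions. The obstacle is that the certificates form a whole polytope, namely the core, so the integral gives the expected \emph{volume} of the core. In the assignment game one can single out an antipodal imputation, which is best for one side. A general graph has no sides.

We do not single out any imputation. Consider a matched team, and the difference between the highest and the lowest core profit of one of its members. As the weight of the team drops, this difference shrinks at rate exactly one, until the core becomes empty. If it is still positive at that moment, the cause is an even alternating cycle. One integration by parts per team therefore turns volume into probability, with corrections that involve even cycles only. On the complete graph the corrections add up to a product, and the formula becomes an expectation over a simple Markov chain.

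\textbf{Organization of the paper:} Section~\ref{sec.related} discusses earlier work and Section~\ref{sec.prelim} sets up the model. Section~\ref{sec.signed} carries out the integration by parts on an arbitrary graph, and Section~\ref{sec.exact} evaluates the result on $K_n$. Section~\ref{sec.asym} derives the asymptotics, and Section~\ref{sec.transfer} completes the proofs of the results stated above.

\section{Related Works}\label{sec.related}

Deng, Ibaraki and Nagamochi \cite{DIN99} characterized the matching games with a non-empty core, and Bir\'o, Kern and Paulusma \cite{BKP12} gave a fast test. Responses to an empty core include the $2/3$-approximate core \cite{Vaz22}, removing players \cite{KS20}, and cloning them \cite{CGS19}. Concurrency is also the condition for the existence of balanced outcomes in network bargaining \cite{KT08} and, for generic weights, for the convergence of max-product belief propagation \cite{SMW11}. Our theorems therefore give the probabilities of these events too.

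Work on random fractional matchings has concentrated on the optimal value. W\"astlund \cite{Was10} found exact expectations for LP relaxations with exponential costs. Our parameter $q$ is the limiting fraction of unmatched vertices in his diluted matching model \cite{Was12}. Lucibello, Malatesta, Parisi and Sicuro \cite{LMPS18} used the replica method and simulations to study how odd cycles affect finite-size corrections. We are not aware of a published proof of an exact or asymptotic formula for the probability of concurrency.

The ordinal counterpart of our question concerns stable roommates with random preferences. The probability that a stable matching exists is $\Omega(n^{-1/2})$ by Pittel \cite{Pit93}, and at most $n^{-1/17}$ for large $n$ by Chin and Michelen \cite{CM26}. Mertens conjectured that it has order $n^{-1/4}$ \cite{Mer05}, and computed small cases by inclusion-exclusion over stable partitions \cite{Mer15}. The signed sum in Theorem~\ref{thm.signed} is similar in spirit to his.

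Two other ingredients have precedents. Writing the probability of stability as an integral over payoffs goes back to Knuth \cite{Knu76}. For the random assignment problem, Mordant \cite{Mor26} computes the exact density of a dual solution selected by shortest paths, and factorizes it by sorting the potentials. We also sort the dual variables, and Lemma~\ref{lem.count} is a product formula of the kind familiar for Ferrers boards \cite{GJW75}.

\section{Definitions and Preliminary Facts}\label{sec.prelim}

\begin{definition}
In the \emph{matching game} on a graph $G=(V,E)$ with weights $w_e>0$, the \emph{worth} of $S\subseteq V$ is the maximum weight of a matching in $G[S]$. The \emph{core} consists of the vectors $v\in\R_+^V$ such that $\sum_{i\in S}v_i$ is at least the worth of $S$ for every $S$, with equality for $S=V$.
\end{definition}

The fractional matching LP and its dual are
\begin{equation}\label{eq.LP}
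\max\Bigl\{\sum_ew_eX_e:\ \sum_{e\ni i}X_e\le1\ \ \forall i,\ X\ge0\Bigr\},\quad
\min\Bigl\{\sum_iv_i:\ v_i+v_k\ge w_{ik}\ \ \forall ik\in E,\ v\ge0\Bigr\}.
\end{equation}
The game is \emph{concurrent} if the first LP has an integral optimal solution.

\begin{theorem}[Deng et al.\ \cite{DIN99}]
The core of a matching game is non-empty if and only if the game is concurrent. In that case the core is the set of optimal dual solutions.
\end{theorem}

It will be convenient to work with costs in place of weights.

\begin{definition}
Let $H$ be a graph on $V$ with edge costs $c_e\ge0$, and let $\theta>0$. The \emph{game $(c,\theta)$} has the edges of $H$ with $c_e<2\theta$, and weights $w_e=2\theta-c_e$. In the \emph{exponential model}, the costs are independent with density $\rho(s)=e^{-s}\one[s\ge0]$. For $H=K_n$, we let $R_{n,\theta}$ be the probability of concurrency in this model.
\end{definition}

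If $H=K_n$, the costs are uniform on $[0,1]$ and $\theta=p/2$, we get the game of Theorem~\ref{thm.main} with all weights multiplied by $p$.

For $y\in\R^V$ and $e=\{i,k\}$, write $y_e=y_i+y_k$. Call $e$ \emph{tight} if $y_e=c_e$.

\begin{definition}
A \emph{certificate} for a matching $M$ of $H$ is a vector $y\in(-\infty,\theta]^V$ such that $y_e\le c_e$ for all edges of $H$, the edges of $M$ are tight, and $y_i=\theta$ for every unmatched player $i$.
\end{definition}

\begin{lemma}\label{lem.cert}
In the exponential model, $\Pr[\text{concurrent}]=\sum_M\Pr[M\text{ has a certificate}]$.
\end{lemma}

\begin{proof}
Almost surely, no cost equals $2\theta$ and distinct matchings have distinct weights. Put $v_i=\theta-y_i$. The constraints for edges with $c_e>2\theta$ are implied by $y\le\theta$ and are never tight. The other conditions are dual feasibility and complementary slackness for (\ref{eq.LP}). So $M$ has a certificate exactly when it is an optimal solution of the LP, and at most one matching does.
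\end{proof}

A sum of independent exponential random variables has a log-concave density. The standard bounds for such densities (see \cite{LV07}) give the following.

\begin{fact}\label{fact.lc}
There are absolute constants $C,c>0$ such that a sum $T$ of independent exponential random variables, with standard deviation $\sigma$, has density at most $C\sigma^{-1}e^{-c|t-\E T|/\sigma}$ at $t$, and satisfies $\Pr[|T-\E T|>s\sigma]\le Ce^{-cs}$.
\end{fact}

Finally, define $a_j$ by $\sqrt{1-\zeta}=\sum_{j\ge0}a_j\zeta^j$. Then $a_0=1$, all other $a_j$ are negative, $\sum_{j\ge1}|a_j|=1$, and $|a_j|\sim j^{-3/2}/(2\sqrt\pi)$.

\section{Complementarity Applied to a Random Game}\label{sec.signed}

In this section $H$ is arbitrary. Let $W(y)=\sum_{e\in H}\max(y_e,0)$, so that $e^{-W(y)}$ is the probability that $y_e\le c_e$ for all $e$.

\begin{definition}
A \emph{scheme} $(U,F,\pi)$ consists of a set $U$, a matching $F$ of $H-U$, and a permutation $\pi$ of the set $C$ of remaining players. All cycles of $\pi$ must have even length, and each pair $\{k,\pi(k)\}$ must be an edge of $H$. The \emph{domain} of the scheme is the set of $y\in[-\theta,\theta]^V$ with
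\[
y_k=\theta\ \ (k\in U),\qquad y_e=0\ \ (e\in F),\qquad y_k+y_{\pi(k)}>0\ \ (k\in C).
\]
We integrate over it using the coordinates in $C$ and one coordinate from each edge of $F$.
\end{definition}

\begin{theorem}\label{thm.signed}
In the exponential model on any graph $H$,
\[
\Pr[\text{concurrent}]=\sum_{(U,F,\pi)}(-1)^{\cyc(\pi)}\int e^{-W(y)}\,dy .
\]
The sum is over all schemes, each integral is over the domain of the scheme, and $\cyc(\pi)$ is the number of cycles of $\pi$.
\end{theorem}

The theorem follows from Lemma~\ref{lem.step}, which handles one team. Fix a matching $M$, let $U$ be its set of unmatched players, and set $y=\theta$ on $U$. Let $S$ be a union of edges of $M$, and let $y\in[-\theta,\theta]^S$. An \emph{extension} of $y$ gives values at most $\theta$ to the remaining players so that $y_e\le c_e$ for every edge not inside $S\cup U$, with equality if the edge is in $M$. Let $W_S$ be the part of $W$ that comes from edges inside $S\cup U$, and put
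\[
\Psi_S(y)=e^{-W_S(y)}\Pr[y\text{ has an extension}].
\]
Then $\Psi_\emptyset=\Pr[M\text{ has a certificate}]$ and $\Psi_{V\setminus U}=e^{-W}$. We count a single edge of $M$ as a \emph{trivial} alternating cycle.

\begin{lemma}\label{lem.step}
Let $e_0=\{i,i'\}\in M$ lie outside $S$. Then
\[
\Psi_S(y)=\int_{-\theta}^{\theta}\Psi_{S\cup e_0}(y,t,-t)\,dt-\sum_\gamma\int\Psi_{S\cup\gamma}(y,y')\,dy' .
\]
Here $\gamma$ ranges over the $M$-alternating cycles through $e_0$ that avoid $S$, including the trivial one. The vector $y'$ ranges over the assignments of values in $[-\theta,\theta]$ to the vertices of $\gamma$ with $y'_e>0$ on all edges of $\gamma$.
\end{lemma}

\begin{proof}
\textbf{1) The range of a profit.} Condition on all costs except $c_{e_0}$. A \emph{relaxed extension} is defined like an extension, but with no constraint for $e_0$. Let $\Pi\subseteq\R^2$ be the set of pairs $(y_i,y_{i'})$ taken by relaxed extensions. We claim that $\Pi$ is empty or has the form
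\[
\Pi=\{y_i\le\alpha,\ \ y_{i'}\le\beta,\ \ y_i+y_{i'}\le\kappa\},\qquad\kappa\le\alpha+\beta<\infty .
\]
Apart from the equations for $M$, every constraint is an upper bound on one variable or on a sum of two. Consider another edge $\{k,k'\}$ of $M$ outside $S$. A bound on $y_k+y_{k'}$ is just a condition on constants. The other constraints on these variables read $y_k\le b$ and $y_{k'}\le b'$, where $b$ and $b'$ are minima of terms, each a constant or a constant minus another variable. They are compatible with $y_k+y_{k'}=c_{kk'}$ exactly when $c_{kk'}\le b+b'$. This is again a system of upper bounds on variables and on sums of two. Eliminating the edges one at a time proves the claim.

Let $\ell(s)$ be the length of $\{t:(t,s-t)\in\Pi\}$. Thus $\ell(s)=\alpha+\beta-s$ for $s\le\kappa$, and $\ell(s)=0$ otherwise. If $\Pi$ is empty, take $\kappa=-\infty$ and $\ell=0$. An extension exists exactly when $c_{e_0}\le\kappa$. Integrating the derivative of $e^{-s}\ell(s)$ over $[0,\kappa]$ gives
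\begin{equation}\label{eq.parts}
\Pr[c_{e_0}\le\kappa]=\ell(0)-\int\rho(s)\ell(s)\,ds-\rho(\kappa)\ell(\kappa).
\end{equation}
If $\kappa<0$, all terms vanish.

Multiply (\ref{eq.parts}) by $e^{-W_S(y)}$ and average over the other costs. For $t,t'\in[-\theta,\theta]$ with $t+t'\ge0$, independence gives
\[
e^{-W_S(y)}\,e^{-(t+t')}\Pr[(t,t')\in\Pi]=\Psi_{S\cup e_0}(y,t,t').
\]
Hence the first term of (\ref{eq.parts}) yields the first integral of the lemma, and the second yields the trivial cycle. It remains to treat the third.

\textbf{2) The third term comes from an even cycle.} For a non-trivial $\gamma$, let $\kappa_\gamma$ be the cost of its edges outside $M$ minus the cost of its edges in $M-e_0$. Every relaxed extension satisfies $y_i+y_{i'}\le\kappa_\gamma$, with equality exactly when the path $\gamma-e_0$ is tight. In particular $\kappa\le\kappa_\gamma$. We claim that if $\ell(\kappa)>0$, then $\kappa=\kappa_\gamma$ for some $\gamma$.

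Take two relaxed extensions with $y_i+y_{i'}=\kappa$ and different values of $y_i$. Let $\bar y$ be their midpoint, and let $\delta$ be their difference, scaled so that $\delta_i=1$. Then $\delta_{i'}=-1$, and $\delta=0$ on $S\cup U$. Every constraint that is tight at $\bar y$ is tight at both relaxed extensions.

Consider walks from $i$ that alternate between edges outside $M$ which are tight at $\bar y$ and edges of $M-e_0$, starting with the former. Let $V_0$ and $V_1$ be the sets reached after an even and an odd number of steps. Then $\delta=1$ on $V_0$ and $\delta=-1$ on $V_1$. So these sets are disjoint, they avoid $S\cup U$, we have $i'\notin V_0$, and $\bar y<\theta$ on $V_0$.

If $i'\notin V_1$, raise $\bar y$ slightly on $V_0$ and lower it by the same amount on $V_1$. This gives a relaxed extension with $y_i+y_{i'}>\kappa$, a contradiction. Hence $i'\in V_1$. Since $V_0\cap V_1=\emptyset$, a shortest such walk to $i'$ is a path. With $e_0$ it forms the required cycle.

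Almost surely the numbers $\kappa_\gamma$ are distinct. Therefore, almost surely,
\[
\rho(\kappa)\ell(\kappa)=\sum_{\gamma\text{ non-trivial}}\rho(\kappa_\gamma)\int\one[(t,\kappa_\gamma-t)\in\Pi]\,dt .
\]

\textbf{3) A change of variables.} Fix $\gamma$. Let $y'$ be the vector on $\gamma$ that has $y'_i=t$ and makes the path $\gamma-e_0$ tight. The map from $t$ and the costs on this path to $y'$ is linear, with determinant $\pm1$. Also $y'_{e_0}=\kappa_\gamma$. So the density of these costs, times $\rho(\kappa_\gamma)$, equals $\prod_{e\in\gamma}\rho(y'_e)$.

The point $(t,\kappa_\gamma-t)$ lies in $\Pi$ exactly when three conditions hold. First, $y'\le\theta$. Second, $(y,y')$ satisfies the constraints of the edges inside $S\cup U\cup\gamma$ that are neither on $\gamma$ nor inside $S\cup U$. Third, $(y,y')$ has an extension. Given $y'$, the last two conditions involve disjoint sets of costs, none of them on $\gamma$. Multiplying their probabilities by $e^{-W_S(y)}\prod_{e\in\gamma}\rho(y'_e)$ gives $\Psi_{S\cup\gamma}(y,y')$ on the stated range of $y'$, and zero elsewhere.
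\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm.signed}]
Start from $\Psi_\emptyset$ and apply Lemma~\ref{lem.step} repeatedly, each time to the first edge of $M$ outside $S$ in a fixed order. All integrands and domains are bounded. Each family of disjoint alternating cycles arises once, with a factor $-1$ per cycle. The edges of $M$ that it does not cover form $F$.

Now sum over $M$, using Lemma~\ref{lem.cert}. A trivial cycle corresponds to a $2$-cycle of $\pi$. A longer even cycle arises from two choices of $M$ on it, and corresponds to two cycles of a permutation, one for each orientation.
\end{proof}

\section{An Exact Formula for the Complete Graph}\label{sec.exact}

Let $H=K_n$ with $n\ge2$. We first sum over $\pi$ with $y$ fixed. We may assume that the numbers $y_k$, $k\in C$, are non-zero and have distinct absolute values. For $t\ge0$ define the \emph{height}
\[
h(t)=\#\{k\in C:y_k>t\}-\#\{k\in C:y_k<-t\}.
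\]

\begin{lemma}\label{lem.count}
Consider the sum of $(-1)^{\cyc(\pi)}$ over the permutations $\pi$ of $C$ with only even cycles and with $y_k+y_{\pi(k)}>0$ for all $k$. It vanishes unless $h\ge0$ everywhere and $h(0)$ is even. If so, and $h(0)=2j$, it equals $a_j$ times a product over the steps of the height as $t$ increases. A step $h\to h-1$ contributes the factor $h$, and a step $h\to h+1$ contributes $h-1$.
\end{lemma}

\begin{proof}
We use induction on the number of negative $y_k$. If there are none, all permutations with even cycles are allowed. Their signed exponential generating function is $\exp(-\sum_{l\ge1}\zeta^{2l}/(2l))=\sqrt{1-\zeta^2}$. So the sum is $(2j)!\,a_j$ if $|C|=2j$, and zero if $|C|$ is odd.

Otherwise let $y_k$ be the most negative value. Call $l$ \emph{large} if $y_l>|y_k|$, and let $m$ be the number of large players. In $\pi$, only large players can be adjacent to $k$, and a large player can be adjacent to anyone. If $m=0$, the sum vanishes and the height takes the value $-1$.

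Let $m\ge1$. There are $m$ choices of $l=\pi(k)$. Given $l$, each allowed $\pi$ arises in exactly one way from an allowed permutation of $C-\{k,l\}$. Either we add the cycle $(k\ l)$, which changes the sign, or we insert $k,l$ after one of the other $m-1$ large players, which does not. So deleting $k$ and a large player removes a factor $m(m-2)$ from the sum. From the height it removes the consecutive steps $m-1\to m\to m-1$, whose factors are $m-2$ and $m$.
\end{proof}

\begin{definition}
Let $u,j\ge0$ be integers with $u\equiv n\pmod2$ and $u+2j\le n$. Put $x_0=(n+u)/2-j$. A \emph{history} is a piecewise constant triple $(x,z,h)$ of non-negative integers on $[0,\theta]$, which goes from $(x_0,x_0,2j)$ to $(n,u,0)$ by the following moves.
\begin{center}
\begin{tabular}{l|c|c}
Move & New state & Factor\\\hline
pair & $(x+1,\ z-1,\ h)$ & $1$\\
down & $(x+1,\ z,\ h-1)$ & $h$\\
up & $(x,\ z-1,\ h+1)$ & $h-1$
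\end{tabular}
\end{center}
Its \emph{weight} is the product of the factors of its moves, times $\exp\bigl(-\int_0^\theta(z+h)(x+h-1)\,dt\bigr)$. Let $f_{u,j}$ be $n!/u!$ times the total weight, summed over move sequences and integrated over move times.
\end{definition}

\begin{theorem}\label{thm.exact}
In the exponential model on $K_n$, for all $n\ge2$ and $\theta>0$,
\[
R_{n,\theta}=\sum_{u,j}a_j\,f_{u,j}.
\]
\end{theorem}

\begin{proof}
In Theorem~\ref{thm.signed}, let $u=|U|$. Let $r(t)$ and $b(t)$ count all players with $y_k>t$ and with $y_k<-t$, respectively. For $k\ne l$,
\[
\max(y_k+y_l,0)=\int_0^\theta\bigl(\one[y_k>t,\ y_l\ge-t]+\one[y_l>t,\ y_k\ge-t]\bigr)\,dt .
\]
Therefore $W(y)=\int_0^\theta r\,(n-1-b)\,dt$. For $t<\theta$ the height is $h=r-b-u$. Put $x=n+u-r$ and $z=b+u$. Then $r=z+h$ and $n-1-b=x+h-1$.

At $t=0$ we have $r+b=n$, so the state is $(x_0,x_0,2j)$, where $2j=h(0)$. Just before $\theta$ it is $(n,u,0)$. As $t$ increases, an edge of $F$ causes a pair move, a positive player of $C$ causes a down move, and a negative one causes an up move. A history determines $(U,F,C,y)$ once we name the player of each down or up move and the ordered pair of players of each pair move. There are $n!/u!$ ways to do this. Lemma~\ref{lem.count} supplies $a_j$ and the factors.
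\end{proof}

\begin{corollary}\label{cor.rational}
Let $n\ge4$ be even. Set $G(0,0)=1$, and set $G(r,b)=0$ unless $r\ge b\ge0$. For $r\ge b\ge0$ with $1\le r+b\le n$, let
\[
r(n-1-b)\,G(r,b)=G(r-1,b-1)+(r-b)\,G(r-1,b)+(r-b-1)\,G(r,b-1).
\]
With independent exponential costs of mean one, the minimum cost fractional perfect matching of $K_n$ is integral with probability
\[
n!\sum_{j=0}^{n/2}a_j\,G(n/2+j,\ n/2-j).
\]
\end{corollary}

\begin{proof}
For fixed costs and large $\theta$, the optimal solutions of (\ref{eq.LP}) are the minimum cost fractional perfect matchings. So we let $\theta\to\infty$. Along a history, $r(n-1-b)\ge1$ unless $r=0$. Hence the terms with $u>0$ tend to zero. For $u=0$, integrating over the time spent in a non-final state gives the factor $1/(r(n-1-b))$.
\end{proof}

\begin{example}
For $n=4$ the formula gives $2-\frac{26}{27}-\frac1{27}=1$, as it must, since there is no room for two disjoint odd cycles. For $n=6$ it gives $971/1000$.
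\end{example}

\section{Asymptotics of the Exact Formula}\label{sec.asym}

\begin{theorem}\label{thm.asym}
Suppose that $\theta\le n^{-0.85}$ and that $n\theta$ is bounded away from zero. Then $R_{n,\theta}$ equals the right-hand side of (\ref{eq.main}) with $p=2\theta$.
\end{theorem}

We assume these hypotheses throughout the section. Thus $(n+qn)\theta=\ln(1/q)$, and $q$ is bounded away from $1$. By passing to a subsequence, we may assume that $qn$ and $q\sqrt n$ have limits in $[0,\infty]$. Put
\[
J=\min(1/q,\sqrt n),\qquad j_0=\sqrt n\,\ln n,\qquad\Delta=(\sqrt{qn}+1)\ln^5n,\qquad\Lambda=1+qn\theta=\frac{1+q-q\ln q}{1+q}.
\]
Since $I$ has order $J^{-1/2}$, we may ignore errors of size $o(J^{-1/2})$. Call $u$ \emph{typical} if $|u-qn|\le\Delta$. Call a quantity \emph{negligible} if it is smaller than every power of $1/n$. All sums over $u$ are restricted to $u\equiv n\pmod 2$.

\subsection{Histories as a Markov Chain}

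Fix $u$ and $j$, and write $L=n+u$ and $r=z+h=L-x$. If $x_0=0$, then $u=0$ and all $n$ moves are down moves. In this case $f_{u,j}\le n!/(n-1)^n$, which is negligible. So assume $x_0\ge1$.

Multiply the factor of each move that raises $x$ by the current $x$, and that of each move that lowers $z$ by the current $z$. This multiplies the weight of every history by
\[
\frac{(n-1)!}{(x_0-1)!}\cdot\frac{x_0!}{u!}=\frac{x_0}{n}\cdot\frac{n!}{u!}.
\]
The new factors are $xz$, $xh$ and $(h-1)z$, and
\[
(z+h)(x+h-1)=xz+xh+(h-1)z+h(h-1).
\]
So while $h\ge1$, the weights are the path probabilities of a Markov chain with these three rates, killed at rate $h(h-1)$. The coordinate $x$ is a Markov chain on its own, which increases at rate $xr$. Given its trajectory, $h$ drops with probability $h/r$ at each jump of $x$, and rises at rate $(h-1)z$ in between.

We use the clock $\tau(t)=\int_0^tr_s\,ds$. During the full stay at a value $x<L$, this clock advances by $E_x/x$, where the $E_x$ are independent exponentials of mean one.

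At height $0$ the up move has a negative factor, but from then on the height stays in $\{0,1\}$. We sum this part explicitly. Fix a trajectory of $x$ with $x_\theta=n$, and factor out its probability density. Let $A_t$ and $B_t$ be the remaining total weights of the continuations from heights $0$ and $1$ at time $t$. Then $A_\theta=1$ and $B_\theta=0$. Between jumps of $x$,
\[
dA/d\tau=-(A-B),\qquad dB/d\tau=0 .
\]
When $r$ jumps to $r-1$, $A$ is unchanged and $B_{\rm before}=A/r+(1-1/r)B_{\rm after}$. Hence, whenever $r_t>0$,
\begin{equation}\label{eq.AB}
A_t-B_t=\frac{u}{r_t}\,e^{\tau(\theta)-\tau(t)},\qquad A_t=1+\int_t^\theta(A-B)\,d\tau .
\end{equation}
It follows that $0\le B_t\le A_t$, that $A$ is non-increasing, and that $1\le A_t\le e^{\tau(\theta)-\tau(t)}$.

From now on, run the chain without killing and with no up moves at height $0$. Let $K=\int_0^\theta h(h-1)\,dt$. Let $Y=A_{t_0}$ if $h$ first equals $0$ at a time $t_0\le\theta$, and $Y=0$ otherwise. We have shown that
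\begin{equation}\label{eq.f}
f_{u,j}=\frac n{x_0}\,\E\bigl[\one[x_\theta=n]\;g\bigr],\qquad\text{where } g=\E\bigl[e^{-K}Y\mid\text{trajectory of }x\bigr].
\end{equation}
Call a trajectory \emph{regular} if $x_\theta=n$ and $|\tau(t)-\ln(x_t/x_0)|\le n^{-1/3}$ for all $t\le\theta$.

Let $T_k$ be the time at which $r$ reaches $k$, with $T_{-1}=\infty$. For $j\le j_0$ and $0\le k\le r_0$, the identity $L/(xr)=1/x+1/r$ gives
\begin{equation}\label{eq.T}
L\,\E T_k=\ln\frac{L-k}{k+1}+O\Bigl(\frac1{k+1}+\frac jn\Bigr),\qquad
\operatorname{Var}(LT_k)=O\Bigl(\frac1{k+1}\Bigr).
\end{equation}
The event $x_\theta=n$ is the event $T_u\le\theta<T_{u-1}$. Also,
\begin{equation}\label{eq.Ltheta}
L\theta=\ln(1/q)+(u-qn)\theta .
\end{equation}

\begin{lemma}\label{lem.negl}
Up to a negligible error in $R_{n,\theta}$, we may restrict (\ref{eq.f}) to $j\le j_0$, typical $u$, and regular trajectories.
\end{lemma}

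\begin{proof}
There are $O(n^2)$ pairs $(u,j)$, so it suffices to bound each term uniformly.

Let $j>j_0$. While $h\ge k$ and $x\le n$, the killing rate is at least $(k-1)/n$ times the rate of down moves. So the killed chain reaches height $0$ with $x\le n$ with probability at most $\prod_{k=1}^{2j}n/(n+k-1)=e^{-\Omega(j^2/n)}$. At that time $x\ge x_0+2j\ge n/2$. The conditional expectation of $\one[x_\theta=n]\,Y$ is then at most $\prod_{n/2\le x\le n}\E e^{E_x/x}=O(1)$. Hence $f_{u,j}$ is negligible.

Let $j\le j_0$, so that $x_0\ge n/3$. Then $g\le\exp(\sum_{x=x_0}^nE_x/x)$, which has bounded second moment. By Cauchy--Schwarz we may discard any event of negligible probability. The partial sums of $\sum_{x=x_0}^n E_x/x$ have standard deviation $O(n^{-1/2})$, so Fact~\ref{fact.lc} lets us discard the irregular trajectories. By Fact~\ref{fact.lc} and (\ref{eq.T}), we may also assume that
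\[
LT_k=\ln\frac{L-k}{k+1}+O\Bigl(\frac{\ln^2n}{\sqrt{k+1}}\Bigr)\qquad\text{for all }0\le k\le r_0 .
\]
We show, using (\ref{eq.Ltheta}), that $x_\theta=n$ now forces $u$ to be typical.
\begin{itemize}
\item If $u>qn$, then $\theta<T_{u-1}$ gives $\ln(u/(qn))\le O(\ln^2n/\sqrt u)$.
\item If $qn/4\le u\le qn$, then $T_u\le\theta$ gives $\ln(qn/(u+1))\le O(\ln^2n/\sqrt{u+1})$.
\item If $u<qn/4$ and $qn\ge8$, take $k=\lfloor qn/4\rfloor$. Then $T_k\le\theta$ gives $\ln2\le O(\ln^2n/\sqrt{k+1})$, so $qn=O(\ln^4n)$.
\end{itemize}
In each case, and trivially if $u\le qn<8$, we get $|u-qn|=O(\sqrt{qn}\,\ln^2n+\ln^4n)$.
\end{proof}

\subsection{The Sum over the Number of Unmatched Players}

Let $\nu_{u,j}=(n/x_0)\Pr[x_\theta=n]$.

\begin{lemma}\label{lem.nu}
\begin{enumerate}
\item For typical $u$ and $j\le j_0$, we have $\nu_{u,j}=\nu_{u,0}+O(j/n)$.
\item $\displaystyle\sum_{u\text{ typical}}\nu_{u,0}=\frac{1+(-1)^ne^{-2nq}}{\Lambda}+o(1)$.
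\end{enumerate}
\end{lemma}

\begin{proof}
Let $\phi_u(t)=\Pr[x_t=n]$ for the chain with $j=0$, and let $\phi_u(t)=0$ for $t<0$. For $u\ge1$, the function $nu\,\phi_u$ is the density of $T_{u-1}$. For typical $u$, the ratio $u/n$ is bounded away from $1$. So at least $m=\max(3,\Omega(u))$ of the exponential summands of $T_{u-1}$ have rate at most $Cnu$, for a constant $C$. Hence its standard deviation $\sigma_u$ has order $1/(n\sqrt u)$, and its characteristic function has modulus at most
\begin{equation}\label{eq.char}
\bigl(1+\omega^2/(Cnu)^2\bigr)^{-m/2}.
\end{equation}

\textbf{1)} By Fourier inversion and (\ref{eq.char}), the density of $T_{u-1}$ has derivative $O((nu)^2/m)=O(n^2u)$. So $\phi_u$ is $O(n)$-Lipschitz. The same holds for $\phi_0$, which is the distribution function of a sum having a summand of rate $n-1$. Starting from $L/2-j$ in place of $L/2$ adds an independent delay of mean $O(j/n^2)$, and changes $n/x_0$ by $O(j/n)$. The first statement follows.

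\textbf{2)} By (\ref{eq.T}) and (\ref{eq.Ltheta}),
\[
L(\theta-\E T_{u-1})=\ln\frac u{qn}+(u-qn)\theta+O(1/u),
\]
and the two main terms have the same sign. So for typical $u\ge1$, Fact~\ref{fact.lc} gives
\begin{equation}\label{eq.tail}
\nu_{u,0}\le O(u^{-1/2})\exp\Bigl(-\Omega\Bigl(\sqrt u\,\Bigl|\ln\frac u{qn}\Bigr|\Bigr)\Bigr).
\end{equation}

Suppose first that $qn\to\mu<\infty$. Then $\Lambda\to1$. For fixed $u$ and $k$, write $LT_k=\sum E_x/x+\sum E_x/(L-x)$. The first sum tends to $\ln2$ in probability. The second is distributed as the time at which $k$ out of $L/2$ independent unit exponential lifetimes remain. Since $L\theta=\ln(1/q)+o(1)$, the number remaining at time $L\theta-\ln2+o(1)$ is asymptotically Poisson with mean $\mu$. Hence $\nu_{u,0}\to2e^{-\mu}\mu^u/u!$. By (\ref{eq.tail}) we may sum these limits over $u\equiv n\pmod2$, which gives $1+(-1)^ne^{-2\mu}$.

Now suppose that $qn\to\infty$. Then $\nu_{0,0}\to0$ by (\ref{eq.T}) and Chebyshev's inequality. By (\ref{eq.tail}), the other terms with $|u-qn|>b\sqrt{qn}$ add up to $O(e^{-\Omega(b)})+o(1)$, for each fixed $b$. For $u=qn+O(\sqrt{qn})$, the numbers $\sigma_u$ are asymptotically equal, and $T_{u-1}$ is asymptotically normal by Lyapunov's theorem. By (\ref{eq.char}) and Fourier inversion, its standardized density converges uniformly. Its mean is $M(u)+o(\sigma_u)$, where
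\[
M(u)=\frac{\ln(n/u)}{n+u},\qquad M(qn)=\theta,\qquad |M'(qn)|=\frac{\Lambda}{q(1+q)n^2}=o(\sigma_u).
\]
So the densities at $\theta$ form a Riemann sum, of mesh $2|M'(qn)|$, for a normal density. Therefore
\[
\sum_u\nu_{u,0}=\frac2{1+q}\cdot\frac1{qn^2}\cdot\frac{1+o(1)}{2|M'(qn)|}=\frac1\Lambda+o(1).\qedhere
\]
\end{proof}

\subsection{The Height}

For $\eta\in[0,1]$ define
\[
A(\eta)=\frac1{1+\eta}+\frac{\eta(2-\ln\eta)}{(1+\eta)^2},\qquad D(\eta)=\frac{4\eta}{(1+\eta)^2},
\]
with $A(0)=1$. Put $s_*=1-D(q)/A(q)$ and $g_j^*=A(q)\,s_*^{2j}\,e^{-16j^2/(3n)}$. Let $\varepsilon_j$ be the supremum of $|g-g_j^*|$ over typical $u$ and regular trajectories.

\begin{lemma}\label{lem.g}
For $j\le j_0$ we have $\varepsilon_j=O(1)$, and $\sum_{j\le j_0}|a_j|\,\varepsilon_j=o(J^{-1/2})$.
\end{lemma}

\begin{proof}
Fix a typical $u$ and a regular trajectory. All expectations are conditional on this trajectory. Put $\eta=u/n$, $h_0=2j$ and $s_t=B_t/A_t$. Note that $e^{\tau}\le3$, so $1-s_t\le3u/r_t$ by (\ref{eq.AB}).

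\textbf{1) The values $A_0$ and $s_0$.} Let $u\ge1$. By (\ref{eq.AB}), $A-B=(1+O(n^{-1/3}))\,un/(xr)$. The function $un/(x(L-x))$ is bounded and has bounded variation on $[x_0,n]$. So summation by parts lets us replace $d\tau$ by $dx/x$:
\[
A_0=1+\int_{L/2}^n\frac{un\,dx}{x^2(L-x)}+O(n^{-1/3})=A(\eta)+O(n^{-1/3}).
\]
Also $A_0-B_0=(1+O(n^{-1/3}))D(\eta)$. Both estimates are trivial for $u=0$. Now $|\eta-q|\le\Delta/n$, which is both $O(n^{-0.4})$ and $o(1/J)$. Hence
\begin{equation}\label{eq.As}
A_0=A(q)+O(n^{-1/3}),\qquad s_0=s_*+o(1/J).
\end{equation}
Since $0\le Y\le A_0$, this proves $\varepsilon_j=O(1)$.

\textbf{2) Moments.} A jump of $x$ multiplies $\E h$ by $1-1/r$, and multiplies $\E[h(h-1)]$ by at most $(1-1/r)^2$. Between jumps, up moves occur at rate $\max(h-1,0)(1-h/r)$ per unit of $\tau$. So the two moments grow at relative rates at most $1$ and $2$. With $m=h_0e^{\tau}r/r_0=O(h_0r/n)$, we get
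\begin{equation}\label{eq.mom}
\E h\le m,\qquad\E[h(h-1)]\le m^2,\qquad\E K\le\int\frac{m^2}r\,d\tau=O(h_0^2/n).
\end{equation}

\textbf{3) The mean of $Y$.} Consider $\Phi=A_ts_t^{h_t}$, stopped when $h=0$ or $t=\theta$. Its final value is $Y$. Between jumps of $x$, its drift per unit of $\tau$ is
\[
(h-1)(1-s)\Phi-(h-1)(1-h/r)(1-s)\Phi=\frac{h(h-1)}r\,(1-s)\,\Phi .
\]
At a jump of $x$, let $s'$ be the new value of $s$. Before the jump, $\Phi=A\,(s'+(1-s')/r)^h$. Its expectation after the jump consists of the first two terms of the binomial expansion of this expression. By Taylor's theorem, the difference is at most $A\,h(h-1)(1-s')^2/r^2$. This vanishes for $r=1$, and $1-s'\le6u/r$ for $r\ge2$. Therefore, by (\ref{eq.mom}),
\begin{equation}\label{eq.EY}
\E Y-A_0s_0^{h_0}=O\Bigl(\int\frac{m^2u}{r^2}\,d\tau+\sum_{r>u}\frac{h_0^2u^2}{n^2r^2}\Bigr)=O(\eta h_0^2/n).
\end{equation}
Since $|g-\E Y|\le A_0\,\E K$, estimates (\ref{eq.As})--(\ref{eq.EY}) give
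\begin{equation}\label{eq.eps}
\varepsilon_j=O(n^{-1/3}+j^2/n)+o(j/J).
\end{equation}

\textbf{4) The killing.} We claim that $\varepsilon_j=o(1)$ uniformly for $j=O(J)$. If $q\sqrt n\to\infty$, this follows from (\ref{eq.eps}). Otherwise $\eta\to0$ and $h_0=O(\sqrt n)$, so $m^2/r=O(1)$. Between jumps,
\[
\frac d{d\tau}(m-\E h)\le(m-\E h)+1+\frac{m^2}r ,
\]
and jumps only decrease $m-\E h$. So $m-\E h=O(1)$, and (\ref{eq.mom}) gives $\E(h-m)^2=O(m+1)$. It follows that $\E|h(h-1)-m^2|=O(m^{3/2})$; for $m\le1$ this is immediate from (\ref{eq.mom}). Hence
\[
\E\Bigl|K-\int\frac{m^2}r\,d\tau\Bigr|=O(h_0^{3/2}/n)=o(1).
\]
By regularity, $m=(4+o(1))\,h_0xr/n^2$, and so
\[
\int\frac{m^2}r\,d\tau=\frac{16h_0^2}{n^4}\int_{n/2}^nx(n-x)\,dx+o(1)=\frac{16j^2}{3n}+o(1).
\]
Thus $g=e^{-16j^2/(3n)}\,\E Y+o(1)$. The claim now follows from (\ref{eq.As}) and (\ref{eq.EY}).

\textbf{5) Summation.} Fix $\delta\in(0,1)$. By (\ref{eq.eps}), the terms with $j\le\delta J$ contribute $O(n^{-1/3}+\sqrt{\delta/J})$. The terms with $j\ge J/\delta$ contribute $O(\sqrt{\delta/J})$, since $\varepsilon_j=O(1)$. The others contribute $o(J^{-1/2})$ by step 4. Let $\delta\to0$.
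\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm.asym}]
Combining Theorem~\ref{thm.exact}, equation (\ref{eq.f}) and Lemmas~\ref{lem.negl}--\ref{lem.g}, we get
\[
R_{n,\theta}=\Bigl(\sum_{u\text{ typical}}\nu_{u,0}\Bigr)\Bigl(\sum_{j\ge0}a_jg_j^*+o(J^{-1/2})\Bigr)+O\Bigl(\frac\Delta n\sum_{j\le j_0}j\,|a_j|\Bigr).
\]
Here we used that $g_j^*$ is negligible for $j>j_0$. The last term is $O(\Delta\sqrt{j_0}/n)=o(J^{-1/2})$. By Lemma~\ref{lem.nu}, it remains to show that
\begin{equation}\label{eq.last}
\sum_{j\ge0}a_jg_j^*=A(q)\sum_{j\ge1}|a_j|\Bigl(1-s_*^{2j}e^{-16j^2/(3n)}\Bigr)\ \sim\ I\,\sqrt{\frac{\Lambda}{(1+q)^3}} .
\end{equation}

Suppose that $q\sqrt n\to\infty$. Dropping the quadratic term in the exponent changes both the sum and $I$ by $O(n^{-1/4})=o(\sqrt q)$. After this, $I$ becomes $\sqrt{8q}$. Since $2A(q)-D(q)=2\Lambda/(1+q)$, the left side of (\ref{eq.last}) becomes
\[
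A(q)\sqrt{1-s_*^2}=\sqrt{D(q)\,(2A(q)-D(q))}=\sqrt{\frac{8q\Lambda}{(1+q)^3}} .
\]

Otherwise $q=O(n^{-1/2})$. Then $A(q)\to1$, $\Lambda\to1$ and $s_*=e^{-(4+o(1))q}$. The sum is a Riemann sum, asymptotic to
\[
\frac1{2\sqrt\pi}\int_0^\infty\bigl(1-e^{-8qt-16t^2/(3n)}\bigr)\,t^{-3/2}\,dt .
\]
The substitution $s=8t$ shows that this equals $I$.
\end{proof}

\section{From Exponential Costs to Uniform Weights}\label{sec.transfer}

\begin{lemma}\label{lem.transfer}
Let the costs on $K_n$ be drawn independently from a fixed distribution on $[0,\infty)$ that has density $1+O(t)$ near $t=0$. Let $\theta_0=n^{-0.85}$. Uniformly in $\theta>0$, the game $(c,\theta)$ is concurrent with probability $R_{n,\min(\theta,\theta_0)}+o(n^{-1/4})$.
\end{lemma}

\begin{proof}
First let $\theta\le\theta_0$. The game depends only on the variables $\min(c_e,2\theta)$. Compare the law of one of them with its law in the exponential model. The densities on $[0,2\theta)$ differ by $O(\theta)$, the atoms at $2\theta$ differ by $O(\theta^2)$, and both the densities and the atoms are close to $1$. So the squared Hellinger distance is $O(\theta^3)$. Squared Hellinger distance is subadditive over independent coordinates. Hence the two games are at total variation distance $O(n\theta^{3/2})=O(n^{-0.275})$.

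It now suffices to show that, with probability $1-O(1/n)$, the optimal solutions of (\ref{eq.LP}) are the same for all $\theta\ge\theta_0$. Call an edge \emph{cheap} if its cost is at most $\delta=n^{-0.9}$. Consider the following two properties.
\begin{enumerate}
\item Every set $S$ with $|S|\le n/4$ has at least $2|S|$ neighbors outside $S$ along cheap edges.
\item Every set of more than $n/4$ players contains a cheap edge.
\end{enumerate}
By union bounds, they fail with probability at most $\sum_{k\ge1}n^{3k}e^{-\Omega(\delta kn)}+2^ne^{-\Omega(\delta n^2)}=O(1/n)$. Assume that they hold.

Let $X$ be a minimum cost fractional perfect matching, and let $y$ be an optimal dual solution for that problem. Then $y_e\le c_e$ for all $e$, with equality on the support of $X$. Let $S_t=\{k:y_k\ge t\}$, and let $N$ be its set of neighbors along cheap edges. On $N$ we have $y\le\delta-t$. Since $X$ is perfect, $N$ has at least $|N|$ neighbors in the support of $X$. Since costs are non-negative, these lie in $S_{t-\delta}$.

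So $|S_{t-\delta}|\ge2|S_t|$ whenever $|S_t|\le n/4$. Hence $|S_t|>n/4$ for some $t\ge\max y-\delta\log_2n$. The second property gives $2t\le\delta$. Therefore $\max y\le\delta(1+\log_2n)<\theta_0$.

For every $\theta\ge\theta_0$, the vector $\theta-y$ is thus a strictly positive optimal dual solution of (\ref{eq.LP}). By complementary slackness, the optimal primal solutions are the fractional perfect matchings on the tight edges. This set does not depend on $\theta$.
\end{proof}

We will use two evaluations of the integral in (\ref{eq.qI}):
\begin{equation}\label{eq.I}
I\sim\sqrt{8q}\ \text{ if }q\sqrt n\to\infty,\qquad\quad
I\sim\frac{2\,\Gamma(3/4)}{\sqrt\pi}(3n)^{-1/4}\ \text{ if }q\sqrt n\to0 .
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm.main}]
It suffices to treat sequences $p=p(n)$ for which $np$ tends to zero or is bounded away from zero. If $np\to0$, the graph is a forest with probability tending to $1$, so $P_{n,p}\to1$. Here $q\to1$, and the right side of (\ref{eq.main}) also tends to $1$.

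Otherwise, apply Lemma~\ref{lem.transfer} to uniform costs with $\theta=p/2$, and then apply Theorem~\ref{thm.asym}. The error $o(n^{-1/4})$ is $o(I)$. For all $p\ge2\theta_0$ we have $q\le\exp(-n^{0.15})$. So by (\ref{eq.I}), replacing such a $p$ by $2\theta_0$ affects (\ref{eq.main}) only through its $o(1)$ term.
\end{proof}

Corollary~\ref{cor.regimes} follows from (\ref{eq.I}), since $q\sim e^{-np/2}$ when $np\to\infty$.

\begin{proof}[Proof of Theorem~\ref{thm.complete}]
Put $c_e=f_0(1-w_e)$ and $\theta=f_0/2$. This multiplies all weights by $f_0$, and the costs satisfy the hypothesis of Lemma~\ref{lem.transfer}. So the probability is $R_{n,\theta_0}+o(n^{-1/4})$. Now use Theorem~\ref{thm.asym} and (\ref{eq.I}), with $n$ even and $nq\to0$.
\end{proof}

\begin{example}
For small $\lambda=np$, the limit in Corollary~\ref{cor.regimes} is $1-\lambda^3/12+O(\lambda^4)$. This agrees with a direct count. The expected number of triangles tends to $\lambda^3/6$. An isolated triangle has an empty core when its weights satisfy the strict triangle inequalities, which happens with probability $1/2$.
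\end{example}

\section{Discussion}

Theorem~\ref{thm.main} gives $P_{n,p}$ up to a factor $1+o(1)$, except when $n$ is odd and $np-2\ln n\to\infty$. In that range it shows only that $P_{n,p}=o(n^{-1/4})$.

Theorem~\ref{thm.complete} needs a positive density at the top of a bounded range of weights. Is the exponent still $1/4$ for Gaussian weights? The geometric part of Lemma~\ref{lem.step} does not depend on the distribution, but the evaluation in Section~\ref{sec.exact} uses the exponential law.

Finally, games with capacities can have core imputations that do not come from the dual \cite{Vaz23}. So in a $b$-matching game on a general graph, the absence of a dual certificate does not by itself rule out a core imputation. It would be interesting to know how often such imputations keep the core of a random game non-empty when its LP has no integral optimal solution.

\end{document}
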